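# CSMA using the Bethe Approximation: Worst-Case Throughput Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Shin and Yi proposed a rule, BAS, by which each link of a CSMA network computes its access intensity from target rates after one exchange with its neighbors. The rule is exact on trees. We ask how small a fraction of its target a link can receive on an arbitrary interference graph, and which graph is responsible. Suppose that the targets of every link and its neighbors sum to at most $\ell<1$. Then the total throughput is at least a fraction $1/(\ell+e^{-\ell})$ of the total target, and large complete graphs approach this bound. Our main result is that the same guarantee holds for each individual link, on all graphs, if and only if $\ell e^{\ell}\le 1/2$, that is, $\ell\le 0.3517\ldots$ For every $\ell<1$, the worst-case fraction for a single link is of order $1-\ell$. For $0.99\le \ell<1$ it is exactly $4(1-\ell)/(2-\ell)^2$, and a triangle approaches it. No assumption is made on degrees, cycles or the relative sizes of the targets. The exact value for $0.3517\ldots<\ell<0.99$ remains open.

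## I. Introduction

### A. Motivation

A CSMA network can deliver any rate vector in the interior of its capacity region, provided that the access intensities are chosen correctly [2]. Learning these intensities from measurements can be slow. Yun, Shin and Yi [1] replaced learning by a formula derived from the Bethe free energy [3]. Their algorithm, **BAS**, needs only the target rates of a link and its neighbors.

BAS has no feedback, so any error that it makes persists. Its authors point out that no generic bound on this error is known for graphs with cycles. Their simulations, with equal targets on a few topologies, show errors of up to about 20%. This leaves open whether other graphs, or unequal targets, can be much worse.

### B. Goal and Background

Our goal is to find the worst network for BAS. We classify networks by their *neighborhood load* $\ell$, the largest total target of a link together with its neighbors. Every target vector with $\ell<1$ is feasible. On a complete graph, $\ell$ is the fraction of capacity requested, which is the load used in the simulations of [1].

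For given intensities, the stationary schedule of CSMA is a hard-core model and the service rates are its marginals. We therefore face an extremal problem for one marginal. Both the graph and the targets vary, and the intensities change with them according to the BAS formula.

### C. Contribution

First, we show in Section III that complete graphs are the worst networks for *total* throughput at every load $\ell<1$. The guarantee is $1/(\ell+e^{-\ell})$, which is always above 73%. Its proof is a short averaging argument.

Second, we study a *single link* in Section IV, where averaging is not available. Let $\ell_*=0.3517\ldots$ solve $\ell e^\ell=1/2$. We prove that the guarantee $1/(\ell+e^{-\ell})$ holds for every link of every network exactly when $\ell\le\ell_*$. The proof compares an arbitrary neighborhood with a clique by means of the following property.

- (†) On a set of links whose partition function is at most 2, the reciprocal of the partition function is supermodular.

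This property lets us add up the effects of outside links that block the neighborhood, however strongly they are correlated.

Third, we determine what happens as $\ell\to1$. The worst-case fraction lies between $0.4(1-\ell)$ and $4(1-\ell)/(2-\ell)^2$ for all $\ell<1$, and it equals the second expression for $\ell\ge0.99$. Although BAS intensities can be arbitrarily large in this range, they obey a uniform bound of another kind.

- (‡) At loads below 1, the odds that a link is active are at most four times its target odds, in every subnetwork that retains its most heavily loaded neighbor.

Later work on CSMA has refined BAS. Van Houdt gave exact intensities for chordal graphs [4], and region-based formulas were developed in [5], [6]. These formulas are exact on special graph classes and were evaluated numerically elsewhere. The closest mathematical results are extremal theorems for sums of hard-core marginals, which we discuss in Section IV-B. To our knowledge, no sharp guarantee for BAS over all graphs was known.

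## II. Model and Problem Description

Appendix A lists the notation.

### A. Model

***Network model.*** The links are the vertices of a finite simple graph $G=(V,E)$, and interfering links are adjacent. Let $\mathcal N(i)$ be the set of neighbors of $i$, and let $\mathcal N[i]=\mathcal N(i)\cup\{i\}$. A schedule is an independent set of $G$. The capacity region is the convex hull of the indicator vectors of schedules.

***Targets and load.*** Link $i$ has a target rate $\lambda_i>0$. Write $\lambda(A)=\sum_{j\in A}\lambda_j$ and $\ell_i=\lambda(\mathcal N[i])$. The network has *load at most $\ell$* if $\ell_i\le \ell$ for all $i$. Throughout, $0<\ell<1$.

Such targets are feasible. Give link $i$ an independent exponential clock of rate $\lambda_i$, and schedule it if its clock is the first to ring in $\mathcal N[i]$. This happens with probability $\lambda_i/\ell_i>\lambda_i$.

***CSMA.*** Let link $i$ use intensity $r_i\in\mathbb R$, and put $\nu_i=e^{r_i}$. In the model of [1], the stationary probability of a schedule $I$ is proportional to $\prod_{i\in I}\nu_i$. The service rate $s_i$ is the probability that $i$ is active. For $U,A\subseteq V$ define

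$$
Z(U)=\sum_{I\subseteq U\ \text{independent}}\ \prod_{i\in I}\nu_i,\qquad q(A)=\frac{Z(V\setminus A)}{Z(V)} .
$$

Thus $q(A)$ is the probability that all links of $A$ are idle, and

$$
s_i=\nu_i\,q(\mathcal N[i]). \tag{1}
$$

The function $Z$ is increasing and satisfies $Z(U\cup U')\le Z(U)Z(U')$. In particular,

$$
\frac1{q(A)}\le Z(A)\le\prod_{j\in A}(1+\nu_j). \tag{2}
$$

***BAS.*** Put $\rho_i=\lambda_i/(1-\lambda_i)$ and $x_{ij}=\lambda_j/(1-\lambda_i)$. The rule of [1] is

$$
\nu_i=\frac{\lambda_i(1-\lambda_i)^{|\mathcal N(i)|-1}}{\prod_{j\in\mathcal N(i)}(1-\lambda_i-\lambda_j)}
=\rho_i\prod_{j\in\mathcal N(i)}\frac1{1-x_{ij}} . \tag{3}
$$

Unless stated otherwise, all intensities are given by (3). Let $p(A)=\prod_{j\in A}(1-\lambda_j)$, so that $1-\lambda(A)\le p(A)\le e^{-\lambda(A)}$. From $x_{ij}\ge\lambda_j$ and $\prod_j(1-x_{ij})\ge1-\sum_jx_{ij}$ we obtain

$$
\frac{\lambda_i}{p(\mathcal N[i])}\le \nu_i\le\frac{\lambda_i}{1-\ell_i}. \tag{4}
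$$

### B. Problem Description: Q1 and Q2

**Q1. Total throughput.** How small can $\sum_i s_i\big/\sum_i\lambda_i$ be in a network of load at most $\ell$?

**Q2. Link throughput.** What is
$$
\gamma(\ell)=\inf \frac{s_i}{\lambda_i},
$$
where the infimum is over all networks of load at most $\ell$ and all their links?

Stability requires every link to receive its arrival rate, so Q2 is the question relevant to the purpose of BAS.

## III. Total Throughput

**Theorem III.1.** *Every network of load at most $\ell<1$ satisfies*
$$
\sum_i s_i\ \ge\ \frac{1}{\ell+e^{-\ell}}\sum_i\lambda_i .
$$
*The constant is best possible.*

*Proof.* By (1) and the union bound, $1\le s_i/\nu_i+\sum_{j\in\mathcal N[i]}s_j$. Multiply by $\lambda_i$ and sum over $i$. Since (4) gives $\lambda_i/\nu_i\le e^{-\ell_i}$, we get
$$
\sum_i\lambda_i\le\sum_i s_i\,(e^{-\ell_i}+\ell_i)\le(e^{-\ell}+\ell)\sum_i s_i .
$$
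On the complete graph with $n$ targets equal to $\ell/n$, we have $n\nu_i\to\ell e^\ell$ as $n\to\infty$. Hence $s_i/\lambda_i\to e^\ell/(1+\ell e^\ell)=1/(\ell+e^{-\ell})$. ∎

## IV. Link Throughput

### A. Performance Guarantee

***Cliques.*** Consider a complete graph with one link $i$ of target $c$ and $k$ further links of target $(\ell-c)/k$. Here $s_i=\nu_i/(1+\sum_j\nu_j)$. Substituting (3) and letting $c\downarrow0$ shows that $\lambda_i/s_i$ tends to

$$
R_k(\ell)=\Big(1-\frac\ell k\Big)^k+\ell\left(1-\frac{\ell^2}{(k-\ell)^2}\right)^{-(k-1)} .
$$

Consequently $\gamma(\ell)\le1/R_k(\ell)$ for every $k$. The two cases that we need are

$$
R_2(\ell)=\frac{(2-\ell)^2}{4(1-\ell)},\qquad
R_k(\ell)=\ell+e^{-\ell}+\frac{\ell^2}{2k}\,(2\ell-e^{-\ell})+O(k^{-2})\quad(k\to\infty). \tag{5}
$$

The first theorem shows that at light load no network is worse than a large clique.

**Theorem IV.1.** *Let $\ell_*=0.3517\ldots$ solve $\ell e^{\ell}=1/2$. Then*
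$$
\gamma(\ell)=\frac1{\ell+e^{-\ell}}\quad\text{for }0<\ell\le\ell_*,
\qquad
\gamma(\ell)<\frac1{\ell+e^{-\ell}}\quad\text{for }\ell_*<\ell<1 .
$$

The proof is in Section IV-C. The second theorem covers all loads below 1 and identifies the triangle as the worst case near 1.

**Theorem IV.2.** *For every $0<\ell<1$,*
$$
\max\Big\{e^{-\ell^2/(1-\ell)},\ \tfrac25(1-\ell)\Big\}\ \le\ \gamma(\ell)\ \le\ \frac{4(1-\ell)}{(2-\ell)^2}.
$$
*The upper bound is an equality for $0.99\le\ell<1$. Moreover, $s_i\le4\lambda_i$ for every link of every network of load at most $\ell$.*

The proof is in Section IV-D. Thus load 1 is the exact point at which BAS loses every multiplicative guarantee for a single link.

Theorem IV.1 also shows how much to inflate the targets in order to make BAS safe.

**Corollary IV.1.** *Let $\ell\le\ell_*$, and suppose that the arrival rates $\lambda_i$ have load at most $\ell/(\ell+e^{-\ell})$. If BAS is run with targets $(\ell+e^{-\ell})\lambda_i$, then $s_i\ge\lambda_i$ for all $i$. In particular, at load at most $1/3$ an inflation factor of $3\ell_*<1.056$ suffices on every graph.*

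*Proof.* The inflated targets have load at most $\ell$, so Theorem IV.1 applies. For the last statement, use $e^{-\ell_*}=2\ell_*$. ∎

The theorems can also be read as statements about inference. By [1], an interior point $y$ has zero Bethe gradient at intensities $r$ precisely when $r$ is the output of BAS for the targets $y$. Whenever such a point has load below 1, the theorems bound the true marginals in terms of $y$.

### B. Comparison with Prior Approaches

Bounds on the error of belief propagation, such as [7], [8], are computed for a given model. Efthymiou et al. [9] prove accuracy for the hard-core model in the uniqueness regime, assuming large maximum degree and no short cycles. Our guarantees are uniform over all graphs, and the extremal examples consist of triangles.

Cutler and Radcliffe [10] showed that cliques minimize the number of independent sets per vertex among regular graphs. Recent extensions with unequal fugacities include [13], [14]. The proof of Theorem III.1 is a weighted form of the occupancy argument behind such results [11], and its limiting constant $e/(1+e)$ also appears in [12]. These results control a partition function or a sum of marginals. They do not prevent one link from doing much worse than the average, and Theorem IV.2 shows that this does happen.

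We borrow two devices. Conditioning on the schedule outside a neighborhood comes from the occupancy method [11]. Deleting a neighborhood one link at a time is the step underlying Weitz's recursion [15].

Finally, it is useful to compare BAS with rules that exchange no messages. By (1) and (2), the choice $\nu_i=\lambda_i$ guarantees the fraction $e^{-\ell}$. At light load this loses about $\ell$, whereas BAS loses about $\ell^2/2$. At $\ell=0.9$ the order is reversed, since $\gamma(0.9)<0.331$ and $e^{-0.9}>0.406$. Similarly, $\nu_i=e\lambda_i$ meets all targets up to load $1/e$, but it can over-serve a link by a factor close to $e$. The point of Corollary IV.1 is therefore its small margin, not its range of loads.

### C. Proof of Theorem IV.1

Both main theorems are proved by bounding
$$
\Psi(A)=\frac{p(A)}{q(A)}
$$
over all sets $A$ with $\lambda(A)\le\ell$. This suffices because (1) and (4) give

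$$
\frac{\lambda_i}{s_i}\le\Psi(\mathcal N[i]). \tag{6}
$$

***Overview of the proof of Theorem IV.1.*** We compare the set $A$ that maximizes $\Psi$ with a clique having the same targets. An edge missing from $A$ has two effects. It lets two links transmit together, and it lowers their BAS intensities. The load released by the missing edge can be spent on neighbors outside $A$, which raises those intensities again. However, the outside neighbors also block $A$. Maximality of $A$ ensures that they are active often enough to cancel the damage.

In this subsection and in Lemmas IV.1–IV.4, assume $\ell\le\ell_*<0.352$. Put
$$
K=1.55,\qquad \Pi(W)=\prod_{w\in W}(1-K\lambda_w).
$$
We repeatedly use

$$
\frac1{1-\ell}\le K,\qquad \nu_j\le K\lambda_j,\qquad K\ell\le0.55,\qquad e^{K\ell}\le1.73 . \tag{7}
$$

The following four lemmas are proved in the Appendix. The first converts service guarantees into a bound on blocking.

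**Lemma IV.1.** *If $s_w\ge\lambda_w/R$ for all links $w$, then every $W\subseteq V$ satisfies*
$$
1-q(W)\ge\frac{1-\Pi(W)}{KR}.
$$

The second is the consequence of (†) that we need.

**Lemma IV.2.** *If $Z(A)\le2$, then every $F\subseteq A$ satisfies*
$$
\frac1{Z(F)}\ge\frac1{Z(A)}\left(1+\sum_{j\in A\setminus F}\frac{\nu_j\,Z(A\setminus\mathcal N[j])}{Z(A\setminus\{j\})}\right).
$$

The third balances missing edges, of total target $m$, against outside neighbors, of total target $b$.

**Lemma IV.3.** *Let $j$ be a link, and let $W$ be a set with $b=\lambda(W)\le\ell-\lambda_j$. Put $\alpha=1/(1-\lambda_j)$ and $X=\prod_{w\in W}(1-\alpha\lambda_w)^{-1}$. For every $m\in[0,\ell]$,*
$$
f(m):=\frac X2\,e^{-\alpha m}\big(1+e^{Km}\,\Pi(W)^\alpha\big)\ \le\ 1+0.525\max\{b-m,0\}.
$$

The fourth solves the problem for cliques. It is the only place where the exact value of $\ell_*$ matters.

**Lemma IV.4.** *Let $a=\lambda(A)\le\ell_*$ and $D_j=\prod_{k\in A\setminus\{j\}}(1-\rho_j\rho_k)^{-1}$. Then*
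$$
p(A)+\sum_{j\in A}\lambda_jD_j\le a+e^{-a}.
$$

***Completing the proof of Theorem IV.1.*** By (5), $\gamma(\ell)\le1/(\ell+e^{-\ell})$ for every $\ell$. If $\ell>\ell_*$, then $2\ell>e^{-\ell}$, so a sufficiently large finite $k$ makes this inequality strict. It remains to prove the lower bound for $\ell\le\ell_*$.

Fix a network. Let $R$ be the maximum of $\Psi$ over sets of total target at most $\ell$, and let $A$ attain it. Write $a=\lambda(A)$. By (6), $s_w\ge\lambda_w/R$ for every link $w$, so it is enough to prove $R\le\ell+e^{-\ell}$.

For $j\in A$, define
$$
M_j=A\setminus\mathcal N[j],\qquad W_j=\mathcal N(j)\setminus A,\qquad m_j=\lambda(M_j),\qquad b_j=\lambda(W_j).
$$
Also put $\alpha_j=1/(1-\lambda_j)$, $Z_j=Z(M_j)$ and $\Pi_j=\Pi(W_j)$. The load constraint at $j$ reads $a-m_j+b_j\le\ell$. Hence

$$
b_j-m_j\le\ell-a\qquad\text{and}\qquad b_j\le\ell-\lambda_j . \tag{8}
$$

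*Step 1: conditioning.* Let $F$ be the random set of links in $A$ that have no active neighbor outside $A$. Given the schedule outside $A$, the set $A$ is idle with probability $1/Z(F)$. Therefore
$$
\frac{p(A)}R=q(A)=\mathbb E\Big[\frac1{Z(F)}\Big].
$$
We have $\Pr(j\notin F)=1-q(W_j)$, and $Z(A)\le e^{K\ell}<2$. Apply Lemmas IV.2 and IV.1 and multiply by $R\,Z(A)$. This gives

$$
R\le p(A)Z(A)-\sum_{j\in A}\frac{\nu_jZ_j\,(1-\Pi_j)}{K\,Z(A\setminus\{j\})}. \tag{9}
$$

*Step 2: separating the links.* The sum $\sum_j\nu_jZ_j$ counts each independent subset of $A$ once for each of its members. Hence
$$
Z(A)\le1+\sum_{j\in A}\nu_j\frac{1+Z_j}2 .
$$
Next, (2) and (7) give
$$
\frac1{p(A)\,Z(A\setminus\{j\})}\ge e^{a-K(a-\lambda_j)}=e^{-(K-1)a}\,e^{K\lambda_j}\ge\frac{K\alpha_j}{2}.
$$
Here we used $e^{-(K-1)a}\ge1-0.55\cdot0.352>K/2$ and $e^{K\lambda_j}\ge1+\alpha_j\lambda_j=\alpha_j$.

Insert both estimates into (9). Bernoulli's inequality gives $1-\alpha_j(1-\Pi_j)\le\Pi_j^{\alpha_j}$, and (2) gives $Z_j\le e^{Km_j}$. Thus

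$$
\begin{aligned}
R&\le p(A)+\sum_{j\in A}p(A)\,\nu_j\,\frac{1+Z_j\big(1-\alpha_j(1-\Pi_j)\big)}2\\
&\le p(A)+\sum_{j\in A}p(A)\,\nu_j\,\frac{1+e^{Km_j}\Pi_j^{\alpha_j}}2 .
\end{aligned}\tag{10}
$$

*Step 3: comparison with a clique.* Use (3) and the identity
$$
1-\rho_j\rho_k=\frac{1-\lambda_j-\lambda_k}{(1-\lambda_j)(1-\lambda_k)} .
$$
They give
$$
p(A)\,\nu_j=\lambda_jD_j\prod_{k\in M_j}(1-\alpha_j\lambda_k)\prod_{w\in W_j}\frac1{1-\alpha_j\lambda_w}.
$$
The product over $M_j$ is at most $e^{-\alpha_jm_j}$. By Lemma IV.3 and (8), the $j$th summand in the last line of (10) is therefore at most $\lambda_jD_j\big(1+0.525(\ell-a)\big)$.

Let $S=\sum_j\lambda_jD_j$. Lemma IV.4 now yields
$$
R\le a+e^{-a}+0.525\,S\,(\ell-a).
$$
The same lemma and $p(A)\ge1-a$ give $S\le2a-1+e^{-a}\le a+a^2/2$. Since $a\le0.352$,
$$
0.525\,S\le0.62\,a\le1-e^{-a}.
$$
Finally, convexity of $t\mapsto t+e^{-t}$ gives
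$$
R\le a+e^{-a}+(1-e^{-a})(\ell-a)\le\ell+e^{-\ell}. \qquad ∎
$$

### D. Proof of Theorem IV.2

Here $\ell<1$ is arbitrary. The precise form of (‡) is the following lemma, proved in the Appendix.

**Lemma IV.5.** *Let $j\in U\subseteq V$. Suppose that either $j$ has no neighbor in $G$, or a neighbor $w$ of largest target satisfies $w\in U$ or $x_{jw}\le1/2$. Then*
$$
\frac{Z(U)}{Z(U\setminus\{j\})}\le1+4\rho_j .
$$

Taking $U=V$ gives $1/(1-s_j)\le1+4\rho_j$, and so $s_j\le4\lambda_j$. The upper bound on $\gamma$ follows from (5).

For the lower bounds, fix a nonempty set $A$ with $\lambda(A)\le\ell$, and put $\varepsilon=1-\ell$. By (2) and (4),
$$
\Psi(A)\le e^{-\lambda(A)+\lambda(A)/\varepsilon}\le e^{\ell^2/\varepsilon}.
$$
With (6), this proves the first lower bound.

***Deleting the lightest links first.*** Number the links of $A$ as $1,\dots,k$ so that $\lambda_1\ge\dots\ge\lambda_k$. Put $U_j=V\setminus\{j+1,\dots,k\}$. Then
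$$
\Psi(A)=\prod_{j=1}^k\psi_j,\qquad\text{where}\quad \psi_j=(1-\lambda_j)\frac{Z(U_j)}{Z(U_j\setminus\{j\})}.
$$
Lemma IV.5 applies to $(j,U_j)$ for every $j\ge2$. Indeed, suppose that a heaviest neighbor $w$ of $j$ lies outside $U_j$. Then $1,j,w$ are distinct members of $A$ and $\lambda_w\le\lambda_1$. So $\lambda_j+2\lambda_w\le\lambda(A)<1$, which means $x_{jw}\le1/2$. Consequently

$$
\psi_j\le(1-\lambda_j)(1+4\rho_j)=1+3\lambda_j\qquad(j\ge2). \tag{11}
$$

For the remaining link, (4) gives $\psi_1\le1+\nu_1\le v/\varepsilon$, where $v=\varepsilon+\lambda_1$. Since $\ell-\lambda_1=1-v$,
$$
\Psi(A)\le\frac{v\,e^{3(1-v)}}{\varepsilon}\le\frac{e^2}{3\varepsilon}<\frac{5}{2\varepsilon}.
$$
This proves the second lower bound.

***The exact value near load 1.*** Assume $\varepsilon\le0.01$. We must show that $\Psi(A)\le(1+\varepsilon)^2/(4\varepsilon)$, a quantity larger than 25. If Lemma IV.5 also applies to $(1,U_1)$, then $\Psi(A)\le e^3<25$, as required.

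Otherwise, link 1 has a neighbor in $A$ with target above $(1-\lambda_1)/2$. That neighbor outweighs the rest of $A\setminus\{1\}$, so it is link 2. Put $\delta=\ell-\lambda_1-\lambda_2\ge0$. Then
$$
1-\lambda_1-\lambda_2=\varepsilon+\delta<\lambda_2\le\lambda_1 .
$$
It follows that

$$
\delta<\tfrac13,\qquad 1-\lambda_1\le2\lambda_2,\qquad 1-\lambda_2\le2\lambda_1 . \tag{12}
$$

The neighbors of link 1 other than link 2 have total target at most $\delta$. So (3) gives
$$
\nu_1\le\frac{\lambda_1}{\varepsilon+\delta}\cdot\frac{1-\lambda_1}{1-\lambda_1-\delta}
\le\frac{\lambda_1}{\varepsilon+\delta}\Big(1+\frac\delta{\lambda_2}\Big).
$$
The same bound holds with the two links exchanged. They are adjacent, so $Z(\{1,2\})=1+\nu_1+\nu_2$ and
$$
\psi_1\psi_2\le(1-\lambda_1)(1-\lambda_2)(1+\nu_1+\nu_2)
\le\frac{(1-\lambda_1)(1-\lambda_2)}{\varepsilon+\delta}\left(1+\delta\Big(\frac{\lambda_1}{\lambda_2}+\frac{\lambda_2}{\lambda_1}\Big)\right).
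$$
The arithmetic-geometric mean inequality gives $(1-\lambda_1)(1-\lambda_2)\le(1+\varepsilon+\delta)^2/4$. By (12),
$$
(1-\lambda_1)(1-\lambda_2)\Big(\frac{\lambda_1}{\lambda_2}+\frac{\lambda_2}{\lambda_1}\Big)\le2\lambda_1(1-\lambda_2)+2\lambda_2(1-\lambda_1)\le2 .
$$
The links $3,\dots,k$ have total target at most $\delta$. Using (11) for them, we obtain
$$
\Psi(A)\le\frac{(1+\varepsilon+\delta)^2+8\delta}{4(\varepsilon+\delta)}\,e^{3\delta}
\le\frac{(1+\varepsilon)^2}{4\varepsilon}\cdot\frac{(1+11\delta)\,e^{3\delta}}{1+\delta/\varepsilon}.
$$
The function $(1+11\delta)e^{3\delta}$ is convex, equals 1 at $\delta=0$, and is less than 13 at $\delta=1/3$. On $[0,1/3]$ it is therefore at most $1+36\delta\le1+\delta/\varepsilon$. This gives the required bound. ∎

## V. Numerical Examples

***Varying the load.*** Table I evaluates the formulas above, rounded to four decimals. The total guarantee declines slowly with the load, while the guarantee for a single link tends to zero.

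**Table I. Worst-case fraction of the target delivered by BAS**

| Load $\ell$ | Total throughput (exact) | Lower bound on $\gamma$ | Upper bound on $\gamma$ | Clique giving the upper bound |
|---|---|---|---|---|
| 0.20 | 0.9816 | 0.9816 | 0.9816 | $k\to\infty$ |
| 0.35 | 0.9481 | 0.9481 | 0.9481 | $k\to\infty$ |
| 0.40 | 0.9343 | 0.7659 | 0.9333 | $k=5$ |
| 0.50 | 0.9037 | 0.6065 | 0.8889 | $k=2$ |
| 0.80 | 0.8004 | 0.0800 | 0.5556 | $k=2$ |
| 0.99 | 0.7344 | 0.0392 | 0.0392 | $k=2$ |

***Equal targets.*** For $\ell\le\ell_*$, large complete graphs are also the worst networks among those with equal targets. At high load this is false. Join a link $i$ to one vertex in each of $d$ disjoint copies of $K_{d,d}$, and give every link the target $\ell/(d+2)$. Put $z=\ell e^\ell$.

As $d\to\infty$, every $\nu_j$ is $(z+o(1))/d$. Given that $i$ is idle, its neighbors are independently active, each with probability $(1+o(1))\,z/\big(d(2-e^{-z})\big)$. Hence
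$$
\frac{s_i}{\lambda_i}\to\exp\Big(\ell-\frac{z}{2-e^{-z}}\Big).
$$
At $\ell=0.99$ this is about $0.677$, below the value $0.734$ for large complete graphs.

## VI. Conclusions

We have given guarantees for BAS that hold on every interference graph of neighborhood load below 1. For total throughput, large complete graphs are always the worst case. For a single link they are the worst case exactly when $\ell e^\ell\le1/2$, and a triangle is the worst case for $\ell\ge0.99$.

Between these ranges we have determined $\gamma(\ell)$ only up to a constant factor. We conjecture that some clique is always worst, and more precisely that $1/\gamma(\ell)=\sup_kR_k(\ell)$ for all $\ell<1$. It would also be useful to have corresponding guarantees for the clique-based rules of [5], [6], which are exact on the extremal networks found here.

## References

[1] S.-Y. Yun, J. Shin, and Y. Yi, "CSMA using the Bethe approximation: Scheduling and utility maximization," arXiv:1306.1076, 2013.

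[2] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, vol. 18, no. 3, 2010.

[3] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] B. Van Houdt, "Explicit back-off rates for achieving target throughputs in CSMA/CA networks," arXiv:1602.08290, 2016.

[5] B. Van Houdt, "Free energy approximations for CSMA networks," arXiv:1703.10500, 2017.

[6] P. S. Swamy, V. P. K. Bellam, R. K. Ganti, and K. Jagannathan, "Efficient CSMA using regional free energy approximations," arXiv:1702.06772, 2017.

[7] A. T. Ihler, "Accuracy bounds for belief propagation," in *Proc. UAI*, 2007.

[8] J. M. Mooij and H. J. Kappen, "Bounds on marginal probability distributions," in *Proc. NIPS*, 2008.

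[9] C. Efthymiou, T. P. Hayes, D. Štefankovič, E. Vigoda, and Y. Yin, "Convergence of MCMC and loopy BP in the tree uniqueness region for the hard-core model," arXiv:1604.01422, 2016.

[10] J. Cutler and A. J. Radcliffe, "The maximum number of complete subgraphs in a graph with given maximum degree," *J. Combin. Theory Ser. B*, vol. 104, 2014.

[11] E. Davies, M. Jenssen, W. Perkins, and B. Roberts, "Independent sets, matchings, and occupancy fractions," *J. London Math. Soc.*, vol. 96, 2017.

[12] E. Davies and W. Perkins, "Approximately counting independent sets of a given size in bounded-degree graphs," *SIAM J. Comput.*, vol. 52, 2023.

[13] J. Lee and J. Seo, "Lower bounds for multivariate independence polynomials and their generalisations," arXiv:2602.02450, 2026.

[14] E. Davies, J. S. Sandhu, J. Seo, and B. Tan, "Degree-sequence bounds for independent sets via multivariate local occupancy," arXiv:2605.05149, 2026.

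[15] D. Weitz, "Counting independent sets up to the tree threshold," in *Proc. STOC*, 2006.

## Appendix

### A. Notations

| Symbol | Meaning |
|---|---|
| $\lambda_i$, $s_i$, $\nu_i$ | target, service rate and exponentiated BAS intensity of link $i$ |
| $\ell_i$, $\ell$ | total target of $\mathcal N[i]$, and an upper bound on it for all $i$ |
| $\rho_i$, $x_{ij}$ | $\lambda_i/(1-\lambda_i)$ and $\lambda_j/(1-\lambda_i)$ |
| $Z(U)$ | partition function of the links in $U$ |
| $q(A)$ | probability that $A$ is idle |
| $p(A)$, $\Psi(A)$ | $\prod_{j\in A}(1-\lambda_j)$ and $p(A)/q(A)$ |
| $K$, $\Pi(W)$ | $1.55$ and $\prod_{w\in W}(1-K\lambda_w)$ |
| $\gamma(\ell)$ | worst-case value of $s_i/\lambda_i$ at load at most $\ell$ |

### B. Proof of Lemma IV.1

Order $W$. Given that $w$ is active, the rest of the schedule follows the hard-core model on $V\setminus\mathcal N[w]$. Apply (2) to that model. The members of $W$ preceding $w$ are all idle with conditional probability at least
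$$
\prod_{w'<w}\frac1{1+\nu_{w'}}\ge\prod_{w'<w}(1-K\lambda_{w'}).
$$
Summing over the first active member of $W$ gives
$$
1-q(W)\ge\frac1R\sum_{w\in W}\lambda_w\prod_{w'<w}(1-K\lambda_{w'})=\frac{1-\Pi(W)}{KR}. \qquad ∎
$$

### C. Proof of Lemma IV.2

Let $B\subseteq A$, and let $j,k\in B$ be distinct. Regard $Z=Z(B)$ as a polynomial in the weights of $j$ and $k$, which we let range over $[0,\nu_j]\times[0,\nu_k]$. On this rectangle,
$$
Z\le2,\qquad \partial_kZ\ge1,\qquad 0\le\partial_j\partial_kZ\le\partial_jZ .
$$
The last inequality holds because $\partial_jZ=Z(B\setminus\mathcal N[j])$, while $\partial_j\partial_kZ$ is either zero or $Z(B\setminus(\mathcal N[j]\cup\mathcal N[k]))$. Therefore
$$
\partial_j\partial_k\frac1Z=\frac{2\,\partial_jZ\,\partial_kZ-Z\,\partial_j\partial_kZ}{Z^3}\ge0 .
$$
Integrating over the rectangle shows that the increment $1/Z(B\setminus\{j\})-1/Z(B)$ does not decrease when $k$ is removed from $B$.

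Now remove the links of $A\setminus F$ from $A$ one at a time. The removal of $j$ increases $1/Z$ by at least
$$
\frac1{Z(A\setminus\{j\})}-\frac1{Z(A)}=\frac{\nu_j\,Z(A\setminus\mathcal N[j])}{Z(A)\,Z(A\setminus\{j\})}.
$$
Summing these increments proves the lemma. ∎

### D. Proof of Lemma IV.3

Write $\Pi=\Pi(W)$. Note that $1\le\alpha\le K$ and $\alpha b\le\ell$. The function $f$ is convex. It is also decreasing on $[0,\ell]$, because by (7) its derivative has the sign of
$$
-\alpha+(K-\alpha)e^{Km}\Pi^\alpha\le-1+0.55\cdot1.73<0 .
$$
It therefore suffices to prove $f(0)\le1+0.525\,b$ and $f(b)\le1$.

***The value at $0$.*** Bernoulli's inequality gives $1-K\lambda_w\le(1-\alpha\lambda_w)^{K/\alpha}$. Hence $\Pi^\alpha\le X^{-K}$, and
$$
f(0)\le\tfrac12\big(X+X^{1-K}\big)\le\tfrac12\big(X+X^{-1/2}\big).
$$
The last expression increases with $X\ge1$, and $X\le1/(1-\alpha b)$. So
$$
f(0)\le1+\frac12\Big(\frac{\alpha b}{1-\alpha b}-\frac{\alpha b}2\Big)\le1+\frac b2\Big(K-\frac12\Big)=1+0.525\,b .
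$$
Here we used $\alpha b/(1-\alpha b)=b/(1-\lambda_j-b)\le Kb$.

***The value at $b$.*** Let $\phi(t)=-\log(1-t)-t=\sum_{n\ge2}t^n/n$. The series shows that $\phi$ is superadditive, that $\phi(t)\le t^2/(2(1-t))$, and that $\phi(\theta t)\le\theta^2\phi(t)$ for $0\le\theta\le1$.

Put $u=\sum_w\phi(\alpha\lambda_w)$. Then $Xe^{-\alpha b}=e^u$, and $0\le u\le\phi(0.352)<0.1$. With $t_w=K\lambda_w\le0.55$, we also have
$$
-\log\big(e^{Kb}\Pi^\alpha\big)=\sum_{w\in W}\big[(\alpha-1)t_w+\alpha\,\phi(t_w)\big].
$$
Since $\phi(t_w)\le0.62\,t_w\le t_w/\alpha$, the $w$th summand is at least $\alpha^2\phi(t_w)$. This in turn is at least $K^2\phi(\alpha\lambda_w)$. Thus $e^{Kb}\Pi^\alpha\le e^{-K^2u}$. As $K^2-1>1.4$,
$$
f(b)\le\tfrac12\big(e^u+e^{-1.4u}\big).
$$
The right side is convex in $u$, equals 1 at $u=0$, and is below $0.99$ at $u=0.1$. Hence $f(b)\le1$. ∎

### E. Proof of Lemma IV.4

Let $\kappa_n=\sum_{j\in A}\lambda_j^n$. The Cauchy–Schwarz inequality gives $\kappa_2^2\le a\kappa_3$, and clearly $\kappa_3\le a\kappa_2$. We show that

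$$
\sum_{j\in A}\lambda_j(D_j-1)\ \le\ 2a\Big(\frac{\kappa_2}2+\frac{\kappa_3}4\Big)\ \le\ e^{-a}-p(A), \tag{13}
$$

which implies the lemma.

***The first inequality.*** Put $\Sigma_j=\sum_{k\in A\setminus\{j\}}\rho_k$. Each of these links $k$ has $\lambda_k\le a-\lambda_j$, so $1+\Sigma_j\le1/(1-a+\lambda_j)$. Therefore
$$
D_j-1\le\frac{\rho_j\Sigma_j}{1-\rho_j\Sigma_j}=\frac{\lambda_j\Sigma_j}{1-\lambda_j(1+\Sigma_j)}\le\lambda_j\Sigma_j\,\frac{1-a+\lambda_j}{1-a}.
$$
For $k\ne j$ we have $1-a+\lambda_j\le1-\lambda_k$. Hence
$$
\frac{1-a+\lambda_j}{(1-a)(1-\lambda_k)}
=1+\frac{\lambda_j}{1-a}+\frac{\lambda_k}{1-a}\cdot\frac{1-a+\lambda_j}{1-\lambda_k}
\le1+K(\lambda_j+\lambda_k).
$$
Summing over ordered pairs of distinct links gives
$$
\begin{aligned}
\sum_j\lambda_j(D_j-1)&\le\sum_{j\ne k}\lambda_j^2\lambda_k\big(1+K\lambda_j+K\lambda_k\big)\\
&\le a\kappa_2-\kappa_3+Ka\kappa_3+K\kappa_2^2\\
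&\le a\kappa_2+(2Ka-1)\kappa_3 .
\end{aligned}
$$
Since $a\le0.352$, we have $2Ka-1\le a/2$. This proves the first inequality in (13).

***The second inequality.*** Put $h=\kappa_2/2+\kappa_3/3$. Expanding the logarithm gives $p(A)\le e^{-a-h}$. Also $h\le(1/2+a/3)\kappa_2\le0.62\,\kappa_2$, so
$$
\frac{h^2}2\le0.2\,a\kappa_3\le\frac{\kappa_3}{12}.
$$
It follows that
$$
e^{-a}-p(A)\ge e^{-a}\Big(h-\frac{h^2}2\Big)\ge e^{-a}\Big(\frac{\kappa_2}2+\frac{\kappa_3}4\Big).
$$
Finally, $e^{-a}\ge2a$ because $a\le\ell_*$. ∎

### F. Proof of Lemma IV.5

For $j\in U$, write
$$
o_j(U)=\frac{Z(U)}{Z(U\setminus\{j\})}-1=\nu_j\,\frac{Z(U\setminus\mathcal N[j])}{Z(U\setminus\{j\})}\le\nu_j .
$$
We must prove $o_j(U)\le4\rho_j$. If $j$ has no neighbor, then $\nu_j=\rho_j$ and we are done.

Otherwise put $x=x_{jw}$ and $y=(1-x)/x=(1-\lambda_j-\lambda_w)/\lambda_w$. The numbers $x_{jk}$, for $k\in\mathcal N(j)$, are at most $x$ and have sum at most 1. Since $-\log(1-t)/t$ is increasing, (3) gives
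$$
\nu_j\le\rho_j(1-x)^{-1/x}=\rho_j\Big(1+\frac1y\Big)^{1+y}.
$$
If $x\le1/2$, this is at most $4\rho_j$.

Now suppose that $x>1/2$ and $w\in U$. Then $0<y<1$, so $(1+1/y)^y\le2$. Therefore

$$
\nu_j\le2\rho_j\,\frac{1+y}{y},\qquad o_j(U)\le\frac{\nu_j}{1+o_w(U\setminus\{j\})}, \tag{14}
$$

where the second inequality uses $Z(U\setminus\mathcal N[j])\le Z(U\setminus\{j,w\})$.

It remains to bound $o_w(U\setminus\{j\})$ from below. Let $k\in\mathcal N(w)\setminus\{j\}$. The neighbors of $k$ other than $w$ have total target at most $1-\lambda_k-\lambda_w$. Their factors in (3) thus have product at most $(1-\lambda_k)/\lambda_w\le1/\lambda_w$. Hence
$$
1+\nu_k\le1+\frac{\lambda_k/\lambda_w}{1-\lambda_k-\lambda_w}=\frac{1+\lambda_k/\lambda_w}{1-x_{wk}} .
$$
On the other hand, (3) gives $\nu_w=y^{-1}\prod_{k\in\mathcal N(w)\setminus\{j\}}(1-x_{wk})^{-1}$. These links $k$ have total target at most $1-\lambda_j-\lambda_w=y\lambda_w$. By submultiplicativity of $Z$,
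$$
o_w(U\setminus\{j\})\ge\frac{\nu_w}{\prod_{k\in\mathcal N(w)\setminus\{j\}}(1+\nu_k)}
\ge\frac1y\prod_{k\in\mathcal N(w)\setminus\{j\}}\frac1{1+\lambda_k/\lambda_w}\ge\frac{e^{-y}}y .
$$
Substituting into (14), and using $y<1$ and $y+e^{-y}\ge1$, we conclude that
$$
o_j(U)\le2\rho_j\,\frac{1+y}{y+e^{-y}}\le4\rho_j . \qquad ∎
$$
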